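# What Does Sparse Yule–Walker Estimation Recover? Collapse, Endogeneity Bias and a Consistency Window in Large Spatio-temporal Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPLASH estimator of Reuvers and Wijler infers a spatial weight matrix by penalizing Yule–Walker equations that do not identify it. We determine what the estimator converges to in Gaussian models. The answer depends on $\rho=h/(\lambda T+\sqrt T)$, where $T$ is the sample size, $\lambda$ the penalty and $h$ the bandwidth of the sample autocovariances. For small $\rho$, the estimated weight matrix is exactly zero with probability tending to one. Otherwise it tracks a penalized least squares regression of each unit on the other units, so every interaction it reports owes its presence to endogeneity bias. This bias can nevertheless cancel the shrinkage exactly, over a whole interval of tuning values. We characterize when it does and compute the interval in closed form for nearest-neighbour grids. With uncorrelated shocks, a single one-way link makes the lasso version inconsistent at every tuning considered.

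*JEL-Codes*: C31, C33, C55

## 1 Introduction

The autoregression $y_t=Ay_t+By_{t-1}+\epsilon_t$ separates contemporaneous spatial interaction from dynamics. Least squares does not estimate $A$ consistently, so Dou et al. (2016), Gao et al. (2019) and Ma et al. (2023) use $y_{t-1}$ as an instrument. Reuvers and Wijler (2021), henceforth RW, pair these generalized Yule–Walker equations with a sparse group lasso over a very wide band of coefficients. Their SPLASH estimator forecasts well, and in their simulations it locates the neighbours on a spatial grid.

This success is puzzling. Every linear combination of the structural equations satisfies the same moment conditions, and the wide band does not rule such combinations out. Worse, under RW's stability condition the solution with the smallest lasso penalty is the reduced form, in which $A=0$. If neither the moments nor the penalty favour the true matrix, where do the estimated interactions come from?

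We show that they come from the sampling noise in the moments. Our contributions are four-fold.

1. We couple the banded Yule–Walker errors with a Gaussian matrix in spectral norm, for bandwidths up to nearly $T$ (Theorem 1).
2. We prove that $\hat A=0$ with high probability when $\rho=h/(\lambda T+\sqrt T)$ is small (Theorem 2). This includes the tuning rates in RW's asymptotic theory.
3. For larger $\rho$ we identify the limit as a point on a penalized least squares path (Theorem 3). With the lasso penalty, the two theorems cover every $\lambda$ down to an arbitrary negative power of $T$, including the critical case $h\asymp\sqrt T$.
4. We determine when this path passes through the true matrix (Theorem 4). With uncorrelated shocks, the lasso path misses every model with a one-way link (Corollary 1). On a grid, the path rests at the truth over an explicit interval (Corollary 2), which gives a necessary and sufficient condition for consistency.

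Two bodies of work bear on these results. The first concerns many moment conditions. The pull of instrumental variables estimators towards least squares is classical (Bekker, 1994). Han and Phillips (2006) showed, for a parameter of fixed dimension, that the variability of the moments can determine the limit of a GMM estimator. That idea is the starting point of Theorem 3. Gao et al. (2019) bound the effect of many Yule–Walker equations under a rank condition, and Caner and Kock (2018) treat penalized GMM in identified high-dimensional models. Here the moments leave a growing number of directions undetermined, and the coefficients in $B$ are numerous enough to absorb part of the noise.

The second concerns penalties as a means of identification. Wilms et al. (2023) define their target as a minimum-penalty member of an equivalence class of VARMA models. Jin et al. (2024) show that the $\ell_1$ norm can prefer the wrong causal graph. Our small-$\rho$ regime is of this kind. Outside that regime the limit is generally not the minimum-penalty member. We know of no earlier description of this limit.

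Section 2 sets out the model and the Gaussian approximation. Section 3 contains the limit theory, Section 4 applies it to grids, and Section 5 concludes. All proofs are in the appendices. References to RW are to the arXiv version dated January 2022.

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|X\|_\vdash$ is the largest absolute row or column sum. The vector $x_i$ is row $i$ of $X$. The matrix $X_{(j)}$ keeps the entries with $|i-l|=j$, and $\mathcal B_wX=\sum_{j\le w}X_{(j)}$. We call $X$ *$w$-banded* if $X=\mathcal B_wX$. The norm
$$\|X\|_{\mathcal D}=\sum_{j\in\mathbb Z}\ \max_{|i-l|=|j|}|x_{il}|$$
is submultiplicative and dominates $\|X\|_\vdash$.

Limits are taken as $T\to\infty$, and "whp" means with probability tending to one. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $c$ involve only the constants in the assumptions. A quantity is *negligible* if it is $O(T^{-r})$ for every $r$.

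## 2 The Model and Its Moment Conditions

We observe $y_1,\dots,y_T\in\mathbb R^N$ from the stationary solution of
$$y_t=Ay_t+By_{t-1}+\epsilon_t,\qquad a_{ii}=0.\tag{1}$$
With $D=(I-A)^{-1}$, the reduced form is $y_t=Cy_{t-1}+u_t$, where $C=DB$ and $u_t=D\epsilon_t$. Put $\Sigma_j=\mathbb E\,y_ty_{t-j}'$ and $\Sigma_u=\mathbb E\,u_tu_t'$. SPLASH has a fixed mixing weight $\alpha\in[0,1]$, with $\alpha=1$ giving the lasso. It also has a penalty level $\lambda$ and a bandwidth $h$, which we take to be deterministic.

**Assumption 1 (Stability).** $\|A\|_*+\|B\|_*\le\delta<1$, where $\|\cdot\|_*=\|\cdot\|_\vdash$ if $\alpha=1$ and $\|\cdot\|_*=\|\cdot\|_{\mathcal D}$ if $\alpha<1$.

**Assumption 2 (Innovations).** The $\epsilon_t$ are independent $N(0,\Sigma_\epsilon)$, and the eigenvalues of $\Sigma_\epsilon$ lie in a fixed compact subset of $(0,\infty)$.

**Assumption 3 (Bands and rates).** The matrices $A$, $B$ and $\Sigma_\epsilon$ are $k$-banded, with $k\ge1$. Let $L=k\lceil\log^{3/2}T\rceil$ and $n=L\lceil\log^{3/2}T\rceil$. For some fixed $q$,
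$$N\le T^q,\qquad \lambda\ge T^{-q},\qquad L=o(h),\qquad nh=o(T),\qquad h\log^2T\le N.$$

For $\alpha=1$, Assumption 1 is RW's stability condition. For $\alpha<1$ it is stronger, although the two agree for the grid in Section 4. In both cases $\|C\|_*\le\delta$. Up to logarithms, Assumption 3 lets $h$ range from $k$ to $\min(N,T/k)$.

**Remark 1.** Since $\Sigma_1=C\Sigma_0$, a pair $(X,Y)$ solves the Yule–Walker equations $(I-X)\Sigma_1=Y\Sigma_0$ exactly when $Y=(I-X)C$. RW's error bounds rest on their Assumption 4, by which $[\Sigma_1'\ \Sigma_0]$ has no null vector with at most $N$ nonzero entries. But stacking $(I-A)'e_1$ on $-B'e_1$ gives a null vector with at most $2k+2\le N$ nonzero entries. That assumption therefore cannot hold, and the bounds derived from it do not determine the limit of the estimator.

The estimator depends on the data through
$$S_0=\mathcal B_h\Big(\frac1T\sum_{t=2}^Ty_ty_t'\Big),\qquad S_1=\mathcal B_h\Big(\frac1T\sum_{t=2}^Ty_ty_{t-1}'\Big).$$
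Let $\Xi=S_1-CS_0$ be the error in the moment equations, and put $\nu=\sqrt{h/T}$.

**Theorem 1 (Gaussian approximation).** *Under Assumptions 1–3, an extension of the probability space carries a centred Gaussian matrix $Z$ with $\operatorname{Cov}(z_{jl},z_{j'l'})=(\Sigma_u)_{jj'}(\Sigma_0)_{ll'}/T$ such that $G=\mathcal B_hZ$ satisfies, whp,*
$$\|S_0-\Sigma_0\|\lesssim\nu,\qquad \|G\|\lesssim\nu,\qquad \|\Xi-G\|=o(\nu).$$

The rows of $\Xi$ thus inherit the covariance $\Sigma_u$. This is how contemporaneous correlation enters a criterion that was designed to ignore it.

## 3 Sparse Estimation

### 3.1 The SPLASH($\alpha,\lambda$) Estimator and a Least Squares Path

Let $K=\lfloor N/4\rfloor$, $N_0=N$ and $N_j=2(N-\min(j,K))$ for $j\ge1$. Define
$$P(X)=(1-\alpha)\sum_{j\ge0}\sqrt{N_j}\,\|X_{(j)}\|_F+\alpha\sum_{i,l}|x_{il}|.$$
A SPLASH estimate $(\hat A,\hat B)$ is any minimizer of
$$J(X,Y)=\lambda^{-1}\|(I-X)S_1-YS_0\|_F^2+P(X)+P(Y)\tag{2}$$
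over $K$-banded pairs in which $X$ has zero diagonal.

Put $\sigma^2(m)=m'\Sigma_um$ and $p(X)=P(X)+P((I-X)C)$. For positive weights $\theta=(\theta_1,\dots,\theta_N)$, let $A(\theta)$ be the unique minimizer of
$$f_\alpha(X)=\sum_{i=1}^N\theta_i\,\sigma^2(e_i-x_i)+p(X)\tag{3}$$
over all matrices with zero diagonal. If $Y=(I-X)C$, then
$$\sigma^2(e_i-x_i)=\mathbb E\big(y_{it}-x_i'y_t-(Yy_{t-1})_i\big)^2.$$
So (3) is penalized population least squares over the solutions of the Yule–Walker equations, with $y_t$ treated as exogenous.

### 3.2 Theoretical Properties of the Estimator

Recall that $\rho=h/(\lambda T+\sqrt T)$.

**Theorem 2 (Collapse).** *Under Assumptions 1–3 there is a constant $\rho_0>0$ with the following property. Whp, simultaneously for all $\lambda\ge T^{-q}$ with $\rho\le\rho_0$, every SPLASH estimate has $\hat A=0$.*

If $h\le\rho_0\sqrt T$, no rule for selecting $\lambda\ge T^{-q}$ can find a spatial interaction, even a data-driven one. RW's Corollary 1 takes $h$ of order $k\log^2T$ and $k=O(T^{q_k})$ with $q_k<1/2$. These rates give $\rho\to0$.

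To describe the other regime, let $\mathrm d(X,X')=\max_i\|x_i-x_i'\|$ if $\alpha=1$, and $\mathrm d(X,X')=N^{-1/2}\|X-X'\|_F$ if $\alpha<1$. Let $\Pi_i$ project onto the coordinates $l$ with $|l-i|\le h$. With $z\sim N(0,\Sigma_0/T)$, define
$$F_\lambda(\xi)=\min_d\big\{\lambda^{-1}\|\xi-\Sigma_0d\|^2+\|d\|_1\big\},\qquad \psi_i(s)=\mathbb E\,F_\lambda(s\,\Pi_iz).$$
The function $\psi_i$ is the cost of the moment noise when the equation error has standard deviation $s$ and the lag coefficients may fit that noise.

**Theorem 3 (Limit of the estimator).** *Let Assumptions 1–3 hold and let $\rho$ be bounded away from zero. In each of the two cases below there are deterministic weights $\theta_i\asymp\rho$ such that every SPLASH estimate satisfies*
$$\mathrm d\big(\hat A,A(\theta)\big)\to_p0,\qquad \mathrm d\big(\hat B,(I-\hat A)C\big)=O_p(\nu).$$

*(a) If $\alpha\in[0,1]$ and $\lambda\sqrt{T/\log T}\to\infty$, one can take*
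$$\theta_i=\frac1{\lambda T}\sum_{|l-i|\le h}\operatorname{Var}(y_{lt}).$$

*(b) If $\alpha=1$, with no further condition on $\lambda$, one can take $\theta_i=\psi_i'(\sigma_i)/(2\sigma_i)$. Here $\sigma_i=\sigma(e_i-x)$ at a minimizer of*
$$\psi_i\big(\sigma(e_i-x)\big)+\|x\|_1+\|C'(e_i-x)\|_1$$
*over vectors $x$ whose $i$th entry is zero.*

The estimator therefore always fits the Yule–Walker equations in the limit. The tuning decides which of their solutions it returns.

**Remark 2.** The proof of part (a) needs only $h\le N$ in place of $h\log^2T\le N$. It therefore also covers unbanded autocovariances.

### 3.3 When Is the Limit the True Matrix?

Let $\Omega=\Sigma_u^{-1}=(I-A)'\Sigma_\epsilon^{-1}(I-A)$ and $A^{LS}=I-\operatorname{diag}(\Omega)^{-1}\Omega$. The matrix $A^{LS}$ holds the conditional autoregression coefficients of $u_t$ (Besag, 1974). It is also the target of nodewise regression (Meinshausen and Bühlmann, 2006).

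**Theorem 4 (The path).** *Let Assumptions 1–3 hold.*

*(a) If $\|\Sigma_\epsilon^{-1}\|_*\lesssim1$, then $\mathrm d(A(\theta),A^{LS})\lesssim(\min_i\theta_i)^{-1/2}$.*

*(b) Let $\alpha=1$. Row $i$ of $A(\theta)$ equals $a_i$ if and only if there are $s,\beta\in\mathbb R^N$ with*
$$(I-A)s-B\beta=2\theta_i\Sigma_\epsilon e_i,\qquad s_j\in\partial|a_{ij}|\ \ (j\ne i),\qquad \beta_j\in\partial|b_{ij}|\ \ (\text{all }j).\tag{4}$$
*Here $\partial|x|=\{\operatorname{sign}x\}$ for $x\ne0$, and $\partial|0|=[-1,1]$.*

The system (4) is linear in $(s,\beta,\theta_i)$. The successful weights thus form an interval, possibly empty, whose endpoints solve two linear programs. The zeros of $B$ leave room in $\beta$, and this is why the interval can have positive length.

The criterion also detects spurious networks. If $A=0$ and $B=bI$, then (4) fails as soon as $2\theta_i|(\Sigma_\epsilon)_{ij}|>1+|b|$ for some $j\ne i$. Correlated shocks are then reported as spatial interactions.

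**Corollary 1 (One-way links).** *Let Assumptions 1–3 hold with $\alpha=1$ and diagonal $\Sigma_\epsilon$. Suppose some pair $(i,j)$ has $|a_{ij}|\ge a_0>0$ and $a_{ji}=0$. There is $c_0>0$, not depending on the sequence $(h,\lambda)$, such that $\mathrm d(\hat A,A)\ge c_0$ whp.*

## 4 Application to Spatial Grids

Consider a $g\times g$ grid numbered row by row, so that $N=g^2$ and $k=g$. Let $A$ give weight $a$ to each horizontal and vertical neighbour. Let $B=bI$ and $\Sigma_\epsilon=I$, where $a,b>0$ are fixed and $4a+b<1$. Put
$$\kappa=\frac b{1-4a},\qquad \gamma=\sum_{r\ge0}\binom{2r+1}{r}^2a^{2r+1},$$
$$v=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{d\varphi}{(1-2a\cos\varphi_1-2a\cos\varphi_2)^2-b^2}.$$
On the infinite grid, $\kappa$ is the row sum of $C$, $\gamma$ is the entry of $D$ between two neighbours, and $v=\operatorname{Var}(y_{it})$.

**Corollary 2 (Consistency window).** *Let Assumption 3 hold, let $\lambda\sqrt{T/\log T}\to\infty$, and let $2hv/(\lambda T)\to\vartheta\in[0,\infty]$. For every $\alpha\in[0,1]$,*
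$$\frac1N\|\hat A-A\|_F^2\to_p0\quad\Longleftrightarrow\quad \frac{1-\kappa}{2\gamma}\le\vartheta\le\frac{1+\kappa}{2\gamma}-b.$$

The window has length $(\kappa-b\gamma)/\gamma>0$ and does not depend on $\alpha$. The rate conditions are compatible: take $N\asymp T^{2/3}$, $h\asymp T^{3/5}$ and $\lambda\asymp T^{-2/5}$. For $a=0.2$ and $b=0.15$, the window is approximately $[0.37,\,2.44]$.

When $\vartheta=\infty$, the limit is $A^{LS}$. In the interior of the grid its weights are as follows.

| Type of neighbour | True weight | Limit |
|---|---|---|
| First-order | $a$ | $2a/(1+4a^2)$ |
| Diagonal | $0$ | $-2a^2/(1+4a^2)$ |
| Second-order | $0$ | $-a^2/(1+4a^2)$ |

Estimated links between neighbours of neighbours are therefore not, by themselves, evidence of structural links.

**Remark 3.** In their grid simulations RW select penalty multipliers of about $0.002$, $0.001$ and $0.0005$ for $T=500$, $1000$ and $2000$. These are proportional to $1/T$, the scaling that keeps $\vartheta$ fixed at a given $h$. This is only suggestive, since their grids are small and have $4a+b$ slightly above one.

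## 5 Conclusion

The noise in the Yule–Walker equations acts as a least squares criterion with weight of order $\rho$. When that weight is small, SPLASH returns the reduced form. When it is large, SPLASH returns a conditional autoregression. In between it recovers some structural models and misses others. Our results assume Gaussian innovations and give no convergence rate for $\hat A$. For $\alpha<1$, they leave open the case $\rho>\rho_0$ with $\lambda\lesssim\sqrt{\log T/T}$.

## Appendix A: Lemmas

Assumptions 1–3 hold throughout and $T$ is large. Since $N$ and $1/\lambda$ are polynomially bounded, negligible errors stay negligible in every norm and criterion we use.

If $\alpha=1$, problems (2) and (3) separate by equation. We then treat one equation at a time, let $X$, $Y$ and $M=I-X$ stand for a single row, and set $\omega=1$. Statements made whp hold for all rows at once. If $\alpha<1$, we treat all rows together and set $\omega=N$.

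**Lemma 1.** *Let $H$ be $D$ times the Cholesky factor of $\Sigma_\epsilon$. The matrices $C$, $H$, $\Sigma_u$ and $\Sigma_0$ are $L$-banded up to negligible errors. The eigenvalues of $\Sigma_u$ and $\Sigma_0$ are $\asymp1$, and the covariance matrix of $(y_1',\dots,y_T')'$ has bounded norm.*

*Proof.* The matrix $C^jD$ is the sum of all products of $A$'s and $B$'s with exactly $j$ factors $B$. Products of length $r$ are $rk$-banded, and their norms sum to at most $\delta^r$. Discard those longer than $L/(3k)$. The first claim follows because $\Sigma_0=\sum_jC^jD\Sigma_\epsilon D'C'^j$ and the Cholesky factor is $k$-banded. The others follow from $\|A\|,\|C\|\le\delta$ and $\Sigma_0\succeq\Sigma_u$. ∎

**Lemma 2.** *Let $w\ge1$ and $\bar\delta=(1+\delta)/2$.*

*(a) $\|X\|_F^2\le\sum_i\|x_i\|_1^2\lesssim P(X)^2/\omega$, and $P(\mathcal B_wX)\lesssim\sqrt{w\omega}\,\|X\|_F$.*

*(b) $P(XU)\lesssim\sqrt w\,\|U\|\,P(X)$ for every $w$-banded $N\times N$ matrix $U$.*

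*(c) $P(XC)\le\bar\delta P(X)$.*

*Proof.* Part (a) follows from the Minkowski and Cauchy–Schwarz inequalities. For the $\ell_1$ part of $P$, claims (b) and (c) are row-sum bounds. For the group part, (b) holds because $X_{(j)}U$ occupies $O(w)$ diagonals and has Frobenius norm at most $\|U\|\|X_{(j)}\|_F$.

For the group part of (c), let $t_j(X)$, $j\in\mathbb Z$, be the root mean square of the Euclidean norms of diagonals $j$ and $-j$. The group norm equals $\sum_jw_jt_j(X)$ with $w_j=\sqrt{N-\min(|j|,K)}$. Put $\bar c_l=\max_{|r-s|=|l|}|c_{rs}|$. Minkowski's inequality gives $t_j(XC)\le\sum_l\bar c_l\,t_{j-l}(X)$. Finally, $\sum_l\bar c_l\le\delta$, the terms with $|l|>L$ are negligible, and $w_{j+l}/w_j=1+O(L/N)$ for $|l|\le L$. ∎

Since $P$ is additive over the $X_{(j)}$, part (c) implies
$$p(X)\ge p(0),\qquad p(X)-p(\mathcal B_rX)\gtrsim\|X-\mathcal B_rX\|_F\quad(r\ge0).\tag{5}$$
The function $P$ itself also satisfies (5). The next proof is a discrete form of the hole-filling argument for elliptic equations.

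**Lemma 3.** *Let $Q$ be symmetric with eigenvalues $\asymp1$, and let $Q$ and $V$ be $w$-banded up to negligible errors. Let $\theta_i\asymp\bar\theta$, with $\bar\theta$ and $\|V\|_F$ polynomially bounded. If $p$ is any function satisfying (5), every minimizer of*
$$\sum_i\theta_i(x_i'Qx_i-2v_i'x_i)+p(X)$$
*is $O(w\log T)$-banded. The same holds under a zero-diagonal constraint.*

*Proof.* Comparison with $0$ gives $\|X\|_F\lesssim\|V\|_F$. Put $t_r=\|X-\mathcal B_rX\|_F$. For $r\ge w$, comparison with $\mathcal B_rX$ gives
$$\bar\theta t_r^2+t_r\lesssim\bar\theta\,t_r\big\{(t_{r-w}^2-t_r^2)^{1/2}+\text{negligible}\big\}.$$
So $t_r>0$ forces both $t_r\le(1-c)t_{r-w}$ and $t_{r-w}\gtrsim1/\bar\theta$. This can continue for only $O(\log T)$ steps of length $w$. ∎

**Lemma 4.** *Let $E$ be a centred sample covariance matrix of $y_t$, or a centred Gaussian matrix with $\operatorname{Var}\langle U,E\rangle\lesssim\|U\|_F^2/T$ for all $U$. Let $\mathcal T$ be a linear map with $\|\mathcal TU\|_F\lesssim\|U\|_F$, whose range lies on $O(w)$ consecutive diagonals. If $L\le w\le T$, then $\|\mathcal TE\|\lesssim\sqrt{w/T}$ whp.*

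*Proof.* For a standard Gaussian vector $\zeta$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|\zeta'Q\zeta-\operatorname{tr}Q|>t)\le2\exp\big\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\big\}.$$
For unit vectors $x,x_1$ we have $x'(\mathcal TE)x_1=\langle U,E\rangle$ with $\|U\|_F\lesssim1$. By Lemma 1, in both cases this exceeds $t$ in modulus with probability at most $2e^{-cT\min(t,t^2)}$.

Cut $\mathcal TE$ into $w\times w$ blocks. The nonzero blocks lie on $O(1)$ block diagonals. Take a union bound over the $O(N)$ blocks and over $1/4$-nets of size $9^w$, and note that $\log N=o(w)$. ∎

Let $\hat F_\lambda$ be $F_\lambda$ with $S_0$ in place of $\Sigma_0$. Statements about $\hat F_\lambda$ refer to the event in Theorem 1, whose proof does not use the next lemma.

**Lemma 5.**

*(a) The function $F_\lambda$ is even, convex and continuously differentiable, and $\sqrt{F_\lambda}$ is $\lambda^{-1/2}$-Lipschitz. Also $|\hat F_\lambda(\xi)^{1/2}-F_\lambda(\xi)^{1/2}|\lesssim\lambda^{-1/2}\nu\|\xi\|$.*

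*(b) Let $\xi$ be supported within distance $2h$ of some $i$. Then $F_\lambda(\xi)\lesssim\min(\|\xi\|^2/\lambda,\sqrt h\|\xi\|)$. If $\lambda\le\lambda'=\eta/\sqrt T$ with $\eta\in(0,1]$, then*
$$0\le F_\lambda(\xi)-F_{\lambda'}(\xi)\lesssim\sqrt\eta\,\rho\,(1+\|\xi\|/\nu).$$
*Both statements also hold for $\hat F$.*

*(c) Let $w$ be a centred Gaussian vector independent of $\xi$. Suppose $\mathbb E\|\xi\|^2\lesssim\nu^2$, $\mathbb E\|w\|^2\ge\varepsilon\nu^2$ and $\|\operatorname{Cov}w\|\lesssim1/T$. Then $\mathbb EF_\lambda(\xi+w)\ge\mathbb EF_\lambda(\xi)+c_\varepsilon\rho$, where $c_\varepsilon>0$ does not depend on $\lambda$.*

*(d) The function $\psi_i$ is even, convex and differentiable, and $\psi_i(s)\asymp\psi_i'(s)\asymp\rho$ for $s\asymp1$.*

*Proof.* (a) The function $F_\lambda$ is the Moreau envelope of the norm $\|\Sigma_0^{-1}\cdot\|_1$. For fixed $d$, the square root of the criterion is $\lambda^{-1/2}$-Lipschitz in the residual. The minimizers for both $F_\lambda$ and $\hat F_\lambda$ satisfy $\|d\|\lesssim\|\xi\|$, which gives the last claim.

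(b) Let $S$ be $\Sigma_0$ or $S_0$, and put $x=S^{-1}\xi$. Taking $d=0$ or $d=x$ bounds the minimum by $\|\xi\|^2/\lambda$ and by $\|x\|_1$. In the series $S^{-1}=c\sum_j(I-cS)^j$, the $j$th term has exponentially small norm and is $jh$-banded up to a negligible error. Hence $\|x\|_1\lesssim\sqrt h\|\xi\|$, and the coordinates of $x$ farther than $rh$ from $i$ have $\ell_1$ norm $\lesssim e^{-cr}\sqrt h\|\xi\|$.

The minimum at $\lambda'$ is at least
$$\min_d\sum_l\big\{c(x_l-d_l)^2/\lambda'+|d_l|\big\}\ge\|x\|_1-O\big(rh\lambda'+e^{-cr}\sqrt h\|\xi\|\big).$$
Take $r=\lceil\eta^{-1/2}\rceil$ and use $\rho\asymp h/\sqrt T$.

(c) Let $d$ and $d^+$ be the minimizers at $\xi$ and $\xi+w$. Put $x=\Sigma_0^{-1}w$ and $\beta=\Sigma_0\nabla F_\lambda(\xi)\in\partial\|d\|_1$. Expanding the square gives
$$F_\lambda(\xi+w)-F_\lambda(\xi)-\nabla F_\lambda(\xi)'w=\frac{\|\Sigma_0(x+d-d^+)\|^2}{\lambda}+\sum_l\big(|d_l^+|-\beta_ld_l^+\big).$$
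Choose signs $s_l$, depending only on $\xi$, with $s_l\beta_l\le0$. Then $|d_l^+|-\beta_ld_l^+\ge(s_ld_l^+)_+$, and
$$s_lx_l-|d_l|\le|x_l+d_l-d_l^+|+(s_ld_l^+)_+.$$
So the right side of the identity is $\gtrsim\sum_l\phi\big((s_lx_l-|d_l|)_+\big)$, where $\phi(t)=\min(t^2/\lambda,t)$.

The variances $v_l=\operatorname{Var}x_l$ satisfy $v_l\lesssim1/T$ and $\sum_lv_l\gtrsim\varepsilon\nu^2$. For a large constant $r=r(\varepsilon)$,
$$\mathbb E\sum_lv_l\mathbf 1\{d_l^2>rv_l\}\le\mathbb E\|d\|^2/r\le\tfrac12\sum_lv_l.$$
Given $\xi$, each coordinate with $d_l^2\le rv_l$ has $s_lx_l-|d_l|\ge\sqrt{v_l}$ with probability bounded below in terms of $r$. Moreover $\phi(\sqrt{v_l})\gtrsim v_l/(\lambda+T^{-1/2})$. Take expectations. The linear term has mean zero, and $\nu^2/(\lambda+T^{-1/2})=\rho$.

(d) Part (b) gives the upper bound on $\psi_i$, and part (c) with $\xi=0$ gives the lower bound. By convexity, $\psi_i(s)\le s\psi_i'(s)\le\psi_i(2s)$. ∎

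## Appendix B: Proofs of Main Results

### Proof of Theorem 1

The first two bounds follow from Lemmas 1 and 4. Write $\hat\Sigma=T^{-1}\sum y_ty_t'$, $\tilde\Sigma=T^{-1}\sum y_{t-1}y_{t-1}'$ and $U=T^{-1}\sum u_ty_{t-1}'$, with sums over $2\le t\le T$. Then
$$\Xi=\mathcal B_hU+\mathcal B_h\big(C(\tilde\Sigma-\hat\Sigma)\big)+\big\{\mathcal B_h(C\hat\Sigma)-C\mathcal B_h\hat\Sigma\big\}.$$
Whp the second term has entries $O(\log T/T)$, so its norm is $O(\nu^2\log T)=o(\nu)$.

In the third term, replace $C$ by $\mathcal B_LC$ at negligible cost. The result is a linear function of $\hat\Sigma$. It uses, and is supported on, only entries whose distance from the diagonal is within $L$ of $h$. Its mean is therefore negligible. Lemma 4, applied to each of the two strips, bounds its norm by $O(\sqrt{L/T})=o(\nu)$.

For the first term we complete the conditional variance of a martingale, a device related to those of Bolthausen (1982) and Eldan et al. (2020). Write $u_t=H\zeta_t$ with $\zeta_t$ standard Gaussian, and replace $H$ by $H_L=\mathcal B_LH$. Then $\mathcal B_hU$ is a sum of conditionally Gaussian martingale differences. As a quadratic form in $h$-banded matrices $\Theta$, their total conditional variance is
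$$Q(\Theta)=T^{-1}\operatorname{tr}(H_L'\Theta\tilde\Sigma\Theta'H_L).$$
Define $Q_0$ in the same way with $\Sigma_0$ in place of $\tilde\Sigma$. The matrix $H_L'\Theta$ is $2h$-banded, so $Q-Q_0$ involves only $\mathcal B_{4h}(\tilde\Sigma-\Sigma_0)$. By Lemma 4, there is a deterministic $\eta\asymp\nu$ such that $(1-\eta)Q_0\le Q\le(1+\eta)Q_0$ whp.

Stop the sum just before its accumulated conditional variance ceases to be dominated by $(1+\eta)Q_0$. This rule is predictable. Call the stopped sum $W$ and its accumulated variance $Q^s$. Given the data, draw a centred Gaussian matrix $W_1$ with variance $(1+\eta)Q_0-Q^s$. The variable $\exp\{\mathrm i\langle\Theta,W\rangle+Q^s(\Theta)/2\}$ is the terminal value of a bounded martingale with mean one. Hence
$$\mathbb E\,e^{\mathrm i\langle\Theta,W+W_1\rangle}=e^{-(1+\eta)Q_0(\Theta)/2}.$$
So $(W+W_1)/\sqrt{1+\eta}$ is exactly Gaussian with variance $Q_0$. On an extended space it equals $T^{-1/2}\mathcal B_h(H_LZ_0\Sigma_0^{1/2})$, where $Z_0$ has independent standard Gaussian entries.

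Set $Z=T^{-1/2}HZ_0\Sigma_0^{1/2}$. Whp no stopping occurs, and Lemma 4, applied conditionally, gives $\|W_1\|\lesssim\sqrt\eta\,\nu=o(\nu)$. ∎

### Proof of Theorem 2

Work on the event in Theorem 1, which does not involve $\lambda$. First drop the restriction to $K$-banded matrices, and let $(X,Y)$ minimize (2). Since $\rho\le\rho_0$, at least one of the following cases applies.

*Case 1: $h/\sqrt T\le2\rho_0$.* Put $\hat C=S_1S_0^{-1}=C+\Xi S_0^{-1}$. Expand $S_0^{-1}$ as in the proof of Lemma 5(b) and apply Lemma 2(b) to each term. With Lemma 2(c), this gives
$$P(X\hat C)\le\big\{\bar\delta+O(\nu\sqrt h)\big\}P(X),\qquad \nu\sqrt h\le2\rho_0.$$
The pair $(0,Y+X\hat C)$ has the same residual as $(X,Y)$. For small $\rho_0$ its penalty is strictly smaller unless $X=0$.

*Case 2: $\nu^2/\lambda\le2\rho_0$.* Since $J(X,Y)\le J(0,C)\lesssim\omega$, the residual has Frobenius norm $O(\sqrt{\lambda\omega})$. Moving to $((1-t)X,\,Y+tXC)$ adds $tX\Xi$ to the residual. By Lemma 2(a) and (c), the right derivative of $J$ at $t=0$ is at most
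$$\big\{O(\nu/\sqrt\lambda)-(1-\bar\delta)\big\}P(X).$$
For small $\rho_0$ this is negative unless $X=0$.

In both cases $X=0$, so $Y$ minimizes $\lambda^{-1}\|S_1-YS_0\|_F^2+P(Y)$. Lemma 3 with $Q=S_0^2$ and $V=S_1S_0$ shows that $Y$ is $O(h\log T)$-banded, and hence $K$-banded. The restricted and unrestricted problems therefore have the same minimizers. ∎

### Proof of Theorem 3

Here $h\gtrsim\sqrt T$, so $n=o(h)$. We also use $n\nu^2\to0$, $\lambda\rho\le\nu^2$ and $\rho^2\log^2T\le h\nu^2\log^2T=o(h)$.

**Step 1: the comparison point.** In case (a), $\theta_i\asymp\rho$ is immediate. In case (b), comparison with $x=0$ and (5) give $\sigma_i\le\sigma(e_i)$. Also $\sigma_i\gtrsim1$, because $e_i-x$ has a unit entry. So $\theta_i\asymp\rho$ by Lemma 5(d). The minimizer in (b) satisfies the first-order conditions of (3), so it is row $i$ of $A(\theta)$.

Put $X^*=A(\theta)$ and $M^*=I-X^*$. Comparison with zero gives $\|M^*\|_F^2\lesssim\omega$ and $p(X^*)\lesssim\rho\omega$. By Lemma 3 with $Q=V=\Sigma_u$, the matrix $X^*$ is $n$-banded.

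For any pair $(X,Y)$, write $M=I-X$ and $\Delta=Y-MC$. The residual in (2) is then $M\Xi-\Delta S_0$. Define
$$R(M,\Delta)=\lambda^{-1}\|M\Xi-\Delta S_0\|_F^2+P(\Delta),\qquad \Lambda(M)=2\sum_i\theta_i\,m_i^{*\prime}\Sigma_u(m_i-m_i^*).$$
Let $\Delta^*=0$ in case (a), and let $\Delta^*$ minimize $R(M^*,\cdot)$ in case (b). In both cases $R(M^*,\Delta^*)\lesssim\rho\omega$, by Theorem 1 and Lemma 5(b). By Lemmas 1 and 3, $Y^*=M^*C+\Delta^*$ is $K$-banded up to a negligible error. Hence both $(\hat A,\hat B)$ and $(X^*,Y^*)$ satisfy
$$J\le p(X^*)+R(M^*,\Delta^*)+o(1)\lesssim\rho\omega.\tag{6}$$

Fix $\varepsilon\in(0,1)$ and suppose $\|\hat A-X^*\|_F>\varepsilon\sqrt\omega$. By convexity, some $(X,Y)$ on the segment between the two pairs satisfies (6) and has $\|X-X^*\|_F=\varepsilon\sqrt\omega$. At this point,
$$\|M\|_F\lesssim\sqrt\omega,\qquad\|\Delta\|_F\lesssim\nu\sqrt\omega,\qquad P(M)+P(\Delta)\lesssim\rho\omega.\tag{7}$$
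The second bound holds because the squared residual norm is $O(\lambda\rho\omega)$.

**Step 2: separating the penalty from the noise.** Put $X_1=\mathcal B_{2n}X$ and $M_1=I-X_1$. By Lemma 2(c),
$$P(X)+P(Y)\ge P(X_1)+P(M_1C+\Delta).$$
Up to a negligible error $M_1C$ is $3n$-banded. The right side is therefore at least $p(X_1)+P(\Delta)-2P(\mathcal B_{3n}\Delta)-o(1)$. By (7) and Lemma 2(a), $P(\mathcal B_{3n}\Delta)\lesssim\sqrt n\,\nu\omega=o(\omega)$.

Optimality of $X^*$ gives $p(X_1)\ge p(X^*)-\Lambda(M_1)$. The difference $\Lambda(M_1)-\Lambda(M)$ is negligible, because $M^*\Sigma_u$ is $2n$-banded up to a negligible error. Thus
$$J(X,Y)\ge p(X^*)-\Lambda(M)+R(M,\Delta)-o(\omega).$$
This contradicts (6) once we show that whp, at every point as in Step 1,
$$R(M,\Delta)\ge R(M^*,\Delta^*)+\Lambda(M)+c_\varepsilon\rho\omega.\tag{8}$$
The claim about $\hat A$ then follows. The claim about $\hat B$ follows by deriving (7) at $(\hat A,\hat B)$.

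Both cases use the identity
$$\operatorname{Cov}\big((G'm)_l,(G'\tilde m)_{l'}\big)=T^{-1}(\Sigma_0)_{ll'}\,m'\Pi_l\Sigma_u\Pi_{l'}\tilde m.\tag{9}$$
It shows that $\Gamma=\mathbb E\,GG'=T^{-1}\sum_l(\Sigma_0)_{ll}\Pi_l\Sigma_u\Pi_l$ has eigenvalues $\asymp\nu^2$. Also $\|\operatorname{Cov}(G'm)\|\lesssim\|m\|^2/T$, since $m'Gx=\langle\mathcal B_h(mx'),Z\rangle$.

Call $l$ an *edge index* for $i$ if $\big||l-i|-h\big|\le2n$. There are $O(n)$ edge indices. At any other index, $\Pi_l$ acts on both $m_i^*$ and $\Sigma_um_i^*$ as multiplication by $\mathbf 1\{|l-i|\le h\}$, up to a negligible error.

**Step 3: proof of (8) in case (a).** Let $s=\lceil\rho^2\log T\rceil$ and $|x|_s=\|x\|+\|x\|_1/\sqrt s$. Sorting the entries of $x$ by size and cutting them into groups of $s$ writes $x$ as a sum of $s$-sparse vectors whose norms total at most $|x|_s$. The $2s$-sparse unit vectors have nets of log-cardinality $O(s\log T)=o(h)$. Hanson–Wright and Gaussian tail bounds therefore give, whp and for all $m$ and $d$,
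$$|m'(GG'-\Gamma)m|\le o(\nu^2)\,|m|_s^2,\qquad |m'G\Sigma_0d|\lesssim\sqrt{s\log T/T}\;|m|_s|d|_s.$$

Let $d_i$ be the rows of $\Delta$. By (7) and Lemma 2(a),
$$\sum_i|m_i|_s^2\lesssim\omega,\qquad \sum_i|d_i|_s^2\lesssim\omega(\nu^2+\rho^2/s)\lesssim\omega/\log T.$$
Hence $|\langle MG,\Delta\Sigma_0\rangle|\lesssim\omega\rho\sqrt{\log T/T}=o(\lambda\rho\omega)$. In this case $\lambda\rho\asymp\nu^2$, so Theorem 1 yields
$$R(M,\Delta)\ge\lambda^{-1}\operatorname{tr}(M\Gamma M')-o(\rho\omega),\qquad R(M^*,0)=\lambda^{-1}\operatorname{tr}(M^*\Gamma M^{*\prime})+o(\rho\omega).$$
Separating the edge indices gives $\|\Gamma m_i^*-\lambda\theta_i\Sigma_um_i^*\|\lesssim(n/T)\|m_i^*\|$. Now expand $\lambda^{-1}\operatorname{tr}(M\Gamma M')$ around $M^*$. The linear term is $\Lambda(M)+o(\rho\omega)$ and the quadratic term is $\gtrsim\varepsilon^2\rho\omega$. This proves (8).

**Step 4: proof of (8) in case (b).** Write $m$ and $m^*$ for the rows under consideration. Fix $\eta\in(0,1]$ and put $\lambda'=\max(\lambda,\eta/\sqrt T)$, so that $\nu^2/\lambda'\le2\rho/\eta$. We first show that whp
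$$\hat F_{\lambda'}(\Xi'm)=\mathbb EF_{\lambda'}(G'm)+o(\rho)\quad\text{uniformly over }\|m\|\lesssim1,\ \|m\|_1\lesssim\rho.\tag{10}$$

By Theorem 1 and Lemma 5(a), we may replace the left side by $F_{\lambda'}(G'm)$. Fix $\tau>0$. By Gaussian concentration, $F_{\lambda'}(G'm)^{1/2}$ differs from $\{\mathbb EF_{\lambda'}(G'm)\}^{1/2}$ by more than $\tau\nu/\sqrt{\lambda'}$ with probability $O(e^{-c\tau^2h})$. Whp both quantities are $O(\nu/\sqrt{\lambda'})$-Lipschitz in $m$. Each $m$ in the set lies within $\tau$ of a vector with $O(\rho^2/\tau^2)$ nonzero entries. The set therefore has a $2\tau$-net of log-cardinality $O_\tau(\rho^2\log T)=o(h)$. A union bound proves (10), since $\tau$ is arbitrary.

Next write $m=tm^*+m^\perp$ with $m^{*\prime}\Sigma_um^\perp=0$. Then $|t|\lesssim1$ and
$$\Lambda(M)=2\theta_i\sigma_i^2(t-1)=\psi_i'(\sigma_i)(t\sigma_i-\sigma_i).$$
The $i$th entry of $m^\perp$ is $1-t$. So $\varepsilon=\|m-m^*\|\le(1+\|m^*\|)\|m^\perp\|$, and $\|m^\perp\|\gtrsim\varepsilon$.

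Let $\xi$ and $w$ be $G'm^*$ and $G'm^\perp$ with their edge coordinates set to zero. This changes them by $O(n/T)=o(\nu^2)$ in mean square. By Lemma 5(a), it changes expectations of $F_{\lambda'}$ by $o(\rho)$.

By (9), $\xi$ has the law of $\sigma_i\Pi_iz$ with its edge coordinates set to zero, and $\operatorname{Cov}(\xi,w)$ is negligible. On its support, $\xi$ has covariance $\succeq cI/T$. Subtracting $\mathbb E(w\mid\xi)$ from $w$ is thus a negligible change, and it makes the two vectors independent. Finally, $\mathbb E\|w\|^2\gtrsim\varepsilon^2\nu^2$.

Apply Lemma 5(c) at $\lambda'$ to $t\xi$ and $w$, noting that $h/(\lambda'T+\sqrt T)\ge\rho/2$. Combine this with (10), and use Lemma 5(b) to pass between $\lambda$ and $\lambda'$. We obtain
$$R(M,\Delta)\ge\hat F_{\lambda'}(\Xi'm)\ge\psi_i(t\sigma_i)+\{c_\varepsilon-O(\sqrt\eta)-o(1)\}\rho,$$
$$R(M^*,\Delta^*)=\hat F_\lambda(\Xi'm^*)\le\psi_i(\sigma_i)+\{O(\sqrt\eta)+o(1)\}\rho.$$
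Convexity gives $\psi_i(t\sigma_i)\ge\psi_i(\sigma_i)+\Lambda(M)$. The constant $c_\varepsilon$ does not depend on $\eta$, so a small enough $\eta$ gives (8) with a smaller constant. ∎

### Proof of Theorem 4

(a) The vector $a_i^{LS}$ minimizes $\sigma^2(e_i-x)$ over vectors with zero $i$th entry. Hence $\sigma^2(e_i-x)=\sigma^2(e_i-a_i^{LS})+\sigma^2(x-a_i^{LS})$ for such vectors. Comparing $A(\theta)$ with $A^{LS}$ in (3) gives
$$\sum_i\theta_i\,\sigma^2\big(a_i(\theta)-a_i^{LS}\big)\le p(A^{LS})\lesssim\omega.$$

(b) A vector $x$ with zero $i$th entry is row $i$ of $A(\theta)$ exactly when some $\beta\in\partial\|C'(e_i-x)\|_1$ makes $s=2\theta_i\Sigma_u(e_i-x)+C\beta$ satisfy $s_j\in\partial|x_j|$ for all $j\ne i$. Multiplying the definition of $s$ by $I-A$ turns it into
$$(I-A)s-B\beta=2\theta_i\Sigma_\epsilon e_i+2\theta_i\Sigma_\epsilon D'(a_i-x).\tag{11}$$
At $x=a_i$ we have $C'(e_i-x)=b_i$, and this is (4). ∎

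### Proof of Corollary 1

By Theorems 2 and 3(b), applied along subsequences, it suffices to bound $\mathrm d(A(\theta),A)$ from below when all weights are $\asymp\rho$ and $\rho>\rho_0$.

Let $x$ be row $i$ of $A(\theta)$. If $x_j=0$, the distance is at least $a_0$. Otherwise $|s_j|=1$ in (11). Since $a_{ji}=0$, the $j$th entry of the left side does not involve the unrestricted coordinate $s_i$. Its modulus is therefore at least $1-\delta$. As $(\Sigma_\epsilon)_{ji}=0$, we get $\|x-a_i\|\gtrsim1/\rho$. This settles the case of bounded $\rho$.

Symmetry of $\Omega$ gives $|a_{ij}^{LS}|\asymp|a_{ji}^{LS}|$, so $\mathrm d(A^{LS},A)\gtrsim a_0$. By Theorem 4(a), $\mathrm d(A(\theta),A)\ge ca_0-O(\rho^{-1/2})$. This settles the case of large $\rho$. ∎

### Proof of Corollary 2

If $\vartheta=0$, apply Theorem 2. If $\vartheta=\infty$, apply Theorems 3(a) and 4(a) and note that $2a/(1+4a^2)\ne a$.

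Now let $0<\vartheta<\infty$. The expansions in Lemma 1 are geometrically convergent sums over walks on the grid. Far from the boundary, the entries of $D$, $C$ and $\Sigma_0$ therefore approach their values on the infinite grid. The formula for $\gamma$ counts walks between neighbours, and the formula for $v$ comes from $\Sigma_0=\{(I-A)^2-b^2I\}^{-1}$.

Because $g=o(h)$ and $h=o(N)$, all but $o(N)$ sites are far from the boundary and have $\theta_i=\vartheta+o(1)$. Call these sites interior. By Theorem 3(a), it remains to show that $\|A(\theta)-A\|_F^2=o(N)$ if and only if
$$|1-(2\vartheta+b)\gamma|\le\kappa-b\gamma,\tag{12}$$
which is the stated interval.

*Sufficiency.* By (12), some $\tau\in[-1,1]$ satisfies $(2\vartheta+b)\gamma+\tau(\kappa-b\gamma)=1$. For an interior site $i$, set $\beta_i=1$, $\beta_j=\tau$ for $j\ne i$, and $s=D(2\theta_ie_i+b\beta)$.

Then $s_j=1+o(1)$ at the four neighbours of $i$. At every other site $j\ne i$ we have $s_j=a\sum_{l\sim j}s_l+b\tau$, where the sum runs over the neighbours of $j$ and so excludes $i$. Since $4a+b<1$, this forces $\max_{j\ne i}|s_j|\le1+o(1)$, and then $|s_j|<1$ at those other sites.

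So for $\alpha=1$ the criterion of row $i$ has a subgradient of norm $o(1)$ at $a_i$. By strong convexity, its value there is within $o(1)$ of the minimum. Each remaining row is within $O(1)$ of its minimum. Hence $f_1(A)\le\min f_1+o(N)$.

Cauchy–Schwarz gives $f_\alpha\ge f_1$. Also $f_\alpha(A)=f_1(A)+o(N)$, because the nonzero diagonals of $A$ and $B$ are constant apart from $o(N)$ entries. So $f_\alpha(A)\le\min f_\alpha+o(N)$, and strong convexity gives the claim.

*Necessity.* Suppose $\|A(\theta)-A\|_F^2=o(N)$, and put $M=I-A(\theta)$. There are subgradients $S\in\partial P(A(\theta))$ and $U\in\partial P(MC)$ such that $S=2\operatorname{diag}(\theta)M\Sigma_u+UC'$ off the main diagonal. Take the inner product with $A$ and use $(I-A)\Sigma_u=D'$:
$$\langle S,A\rangle=8a\vartheta\gamma N+\langle U,AC\rangle+o(N).\tag{13}$$

Additivity of $P$ gives $\langle S_{(j)},A(\theta)_{(j)}\rangle=P(A(\theta)_{(j)})$ and $\|S_{(j)}\|_F\le\sqrt{2N}$. Using this for $j=1$ and $j=g$ yields $\langle S,A\rangle=4aN+o(N)$. The same argument for $U_{(0)}$ gives $\operatorname{tr}U=N+o(N)$. The main diagonal of $AC$ therefore contributes $4ab\gamma N+o(N)$ to $\langle U,AC\rangle$.

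The other entries of $AC=b\sum_{r\ge1}A^r$ are nonnegative and bounded by their values on the infinite grid. Those values depend only on the displacement between the two sites, are even in it, and sum to $4a(\kappa-b\gamma)$ over nonzero displacements. The off-diagonal part of $AC$ thus has $\|\cdot\|_{\mathcal D}$-norm at most $4a(\kappa-b\gamma)$. Since $|\langle U,V\rangle|\le P(V)\le N\|V\|_{\mathcal D}$ for every $V$, it contributes at most $4a(\kappa-b\gamma)N$ in modulus. Dividing (13) by $4aN$ gives (12). ∎
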